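\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\renewcommand{\SS}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
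\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{An Elementary Analysis of Column Selection in\\ Kernel Canonical Correlation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the guarantee of \citet{Wang16} that Nystr\"om approximations built from ridge leverage score samples preserve the kernel canonical correlation. Existing proofs go through the matrix Bernstein inequality. We give a short proof that needs only the spectral theorem and Markov's inequality. It follows a single nonnegative number, the trace of the positive part of a matrix, and shows that each sampled column shrinks this number by a fixed factor on average. The theorem is recovered in full, and in fact with fewer columns than it asks for. Wang's kernel stability bound follows as well.
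\end{abstract}

\section{Introduction}
\label{s:intro}

Kernel canonical correlation analysis (KCCA, \citealp{BachJordan02}) looks for one nonlinear function of each of two views of the data, such that the two functions are as correlated as possible. Given pairs $(\x_1,\y_1),\dots,(\x_N,\y_N)$ and kernels $k_x$ and $k_y$, let $\K_1,\K_2\in\bbR^{N\times N}$ be the positive semi-definite (PSD) Gram matrices of the two views. A bar denotes centering: $\overline{\K}=\HH\K\HH$, where $\HH=\I-\frac1N\1\1^\top$. For regularization parameters $\lambda_1,\lambda_2>0$, the kernel canonical correlation $\rho$ is the largest singular value of
\begin{gather}\label{e:T}
\T=\F_1\F_2,\qquad\text{where}\quad \F_j=\overline{\K}_j(\overline{\K}_j+N\lambda_j\I)^{-1}.
\end{gather}

Forming $\T$ is too costly when $N$ is large. The Nystr\"om method \citep{WilliamsSeeger01} picks column indices $i_1,\dots,i_M$ and replaces a kernel matrix $\K$ by
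\begin{gather}\label{e:nystrom}
\LL=\K\SS(\SS^\top\K\SS)^\dagger\SS^\top\K,
\end{gather}
where column $m$ of $\SS\in\bbR^{N\times M}$ is any positive multiple of the $i_m$-th standard basis vector. Putting $\LL_1,\LL_2$ in place of $\K_1,\K_2$ in \eqref{e:T} defines $\tilde{\F}_1$, $\tilde{\F}_2$, $\tilde{\T}$ and $\tilde\rho$. The resulting algorithm is called NKCCA.

The main theorem of \citet{Wang16} states that $\abs{\rho-\tilde\rho}\le\epsilon$ with high probability when enough columns are drawn according to ridge leverage scores. Its difficulty lies in bounding $\norm{\K-\LL}$. The original proof does this with two results of \citet{AlaouiMahoney15}: a structural lemma about a regularized version of $\LL$, and a consequence of the matrix Bernstein inequality. \citet{MuscoMusco17} gave a shorter argument that avoids the regularized matrix but still uses matrix Bernstein.

\paragraph{Our contributions}
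First, we prove Wang's theorem without any concentration inequality. The earlier proofs show that a reweighted sum of sampled outer products is close to its mean. This is more than is needed, since $\LL$ depends only on the span of the sampled columns. We follow that span one draw at a time, and the whole probabilistic content becomes one linear recursion (Lemma~\ref{lem:contract}). Its one-step inequality is a relative of one used for randomly pivoted Cholesky, as explained in Section~\ref{s:related}.
Second, the recursion gives a smaller sample size, in which the factor $1/t^2$ of the original bound is replaced by a logarithmic term.
Third, for completeness, we derive Wang's kernel stability theorem from the same estimates. No proof below relies on a result from the papers just mentioned.

\section{Column selection without matrix concentration}
\label{s:main}

\paragraph{Notations}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\sigma_k(\cdot)$ for the $k$-th largest singular value, and $\preceq$ for the PSD order. Projectors are always orthogonal. For a symmetric matrix $\X$, the positive part $\X_+$ is obtained by setting the negative eigenvalues to zero. Thus $\X\preceq\X_+$, $\X\X_+=\X_+^2$, and the range of $\X_+$ lies in that of $\X$. We use freely that a product of two PSD matrices has nonnegative trace. The view index $j\in\{1,2\}$ is dropped when only one view is involved. To exclude trivial cases, we assume $\K\ne\0$ and $N\ge2$ (for $N=1$, centering gives $\T=\tilde{\T}=\0$).

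For $\gamma>0$, the \emph{$\gamma$-ridge leverage scores} and the \emph{effective dimensionality} \citep{AlaouiMahoney15} are
\begin{gather*}
l_i(\K,\gamma)=\left(\K(\K+N\gamma\I)^{-1}\right)_{ii},\qquad \deff(\K,\gamma)=\sum_{i=1}^N l_i(\K,\gamma)\le N.
\end{gather*}
The indices $i_1,\dots,i_M$ are drawn independently, with replacement, from any distribution $p$ such that
\begin{gather}\label{e:sampling}
p_i\ge\beta\,\frac{l_i(\K,\gamma)}{\deff(\K,\gamma)},\qquad i=1,\dots,N,
\end{gather}
for some $\beta\in(0,1]$. We begin with a statement about the span of randomly chosen vectors.

\begin{lem}\label{lem:contract}
Let $\ba_1,\dots,\ba_N\in\bbR^N$, $\A=\sum_i\ba_i\ba_i^\top$ and $\B=2\A-\I$. Draw $i_1,i_2,\dots$ independently with probabilities $p_i\ge2\kappa\norm{\ba_i}^2$, where $\kappa>0$. Let $\Q_m$ be the projector onto $\{\ba_{i_1},\dots,\ba_{i_m}\}^\perp$, with $\Q_0=\I$, and let $\Y_m=(\Q_m\B\Q_m)_+$. Then for all $m\ge0$,
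\begin{gather*}
\E\tr\Y_m\le e^{-\kappa m}\tr\B_+.
\end{gather*}
\end{lem}
\begin{proof}
Condition on the first $m$ draws, and write $\Q=\Q_m$, $\Y=\Y_m$ and $i=i_{m+1}$. Let $\bPi$ be the projector onto the range of $\Y_{m+1}$. This range lies in that of $\Q_{m+1}$, so it lies in the range of $\Q$ and is orthogonal to $\ba_i$. Hence
\begin{gather}\label{e:step}
\tr\Y_{m+1}=\tr(\bPi\B)=\tr(\bPi\,\Q\B\Q)\le\tr(\bPi\Y)\le\tr\Y-\frac{\ba_i^\top\Y\ba_i}{\norm{\ba_i}^2},
\end{gather}
where the two inequalities use $\Q\B\Q\preceq\Y$ and $\bPi\preceq\I-\ba_i\ba_i^\top/\norm{\ba_i}^2$. (Fractions are read as zero when $\ba_i=\0$.) The average of the subtracted term over $i$ is at least
\begin{gather*}
2\kappa\sum_{i=1}^N\ba_i^\top\Y\ba_i=2\kappa\tr(\A\Y)=\kappa\tr\Y+\kappa\tr(\B\Y)\ge\kappa\tr\Y,
\end{gather*}
because $\Y=\Q\Y\Q$ gives $\tr(\B\Y)=\tr(\Q\B\Q\,\Y)=\tr(\Y^2)\ge0$. Therefore $\E\tr\Y_{m+1}\le(1-\kappa)\,\E\tr\Y_m\le e^{-\kappa}\,\E\tr\Y_m$, and $\Y_0=\B_+$.
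\end{proof}

\paragraph{Remark}
If $\A$ is a projector, $\tr\Y_m$ counts the dimensions of its range that the sample has not yet spanned, and Lemma~\ref{lem:contract} is a coupon collector bound. Taking the positive part extends this count to an arbitrary spectrum.

\medskip
A large Nystr\"om error forces $\tr\Y_M$ to be large, which gives the following tail bound.

\begin{lem}\label{lem:spectral}
Sample $M$ columns according to \eqref{e:sampling}, and let $d=\deff(\K,\gamma)$. For every $t\in(0,1)$,
\begin{gather*}
\Pr\left(\norm{\K-\LL}\ge\frac{N\gamma}{1-t}\right)\le\frac{2-t}{t}\,d\,e^{-\beta M/(2d)}.
\end{gather*}
\end{lem}
\begin{proof}
Put $\mu=N\gamma$ and $\A=\K(\K+\mu\I)^{-1}$, and let $\ba_i$ be the $i$-th column of $\A^{1/2}$. Then $\sum_i\ba_i\ba_i^\top=\A$ and $\norm{\ba_i}^2=l_i(\K,\gamma)$, so Lemma~\ref{lem:contract} applies with $\kappa=\beta/(2d)$ and $\B=(\K-\mu\I)(\K+\mu\I)^{-1}$. Since $(2s-1)_+\le s$ for $s\in[0,1]$, we have $\tr\B_+\le\tr\A=d$. Thus $\E\tr\Y_M\le d\,e^{-\beta M/(2d)}$.

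Let $\W=\K^{1/2}\SS$, and let $\PP=\I-\W(\W^\top\W)^\dagger\W^\top$ be the projector onto the null space of $\W^\top$. By \eqref{e:nystrom}, $\K-\LL=\K^{1/2}\PP\K^{1/2}$, so $\eta:=\norm{\K-\LL}=\norm{\PP\K\PP}$. Suppose that $\eta\ge\mu/(1-t)$. A top unit eigenvector $\w$ of $\PP\K\PP$ lies in the range of $\PP$, so $\w^\top\K\w=\eta$ and $\SS^\top\K^{1/2}\w=\0$. The vector $\z=(\K+\mu\I)^{1/2}\w$ satisfies $\A^{1/2}\z=\K^{1/2}\w$, and is therefore orthogonal to $\ba_{i_1},\dots,\ba_{i_M}$. That is, $\Q_M\z=\z$, and so
\begin{gather*}
\tr\Y_M\ge\frac{\z^\top\Y_M\z}{\z^\top\z}\ge\frac{\z^\top\B\z}{\z^\top\z}=\frac{\eta-\mu}{\eta+\mu}\ge\frac{t}{2-t}.
\end{gather*}
Markov's inequality for $\tr\Y_M$ completes the proof.
\end{proof}

\subsection{Error in the canonical correlation}

The passage from $\K-\LL$ to $\rho-\tilde\rho$ is routine, and is the same as in \citet{Wang16}. Since $\F=\I-N\lambda(\overline{\K}+N\lambda\I)^{-1}$, and likewise for $\tilde{\F}$, we have
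\begin{gather}\label{e:resolvent}
\norm{\F-\tilde{\F}}=N\lambda\,\norm{(\overline{\LL}+N\lambda\I)^{-1}\,\HH(\K-\LL)\HH\,(\overline{\K}+N\lambda\I)^{-1}}\le\frac{\norm{\K-\LL}}{N\lambda}.
\end{gather}
Moreover, $\T-\tilde{\T}=(\F_1-\tilde{\F}_1)\F_2+\tilde{\F}_1(\F_2-\tilde{\F}_2)$, where $\F_2$ and $\tilde{\F}_1$ have norm at most one. As $\rho=\norm{\T}$ and $\tilde\rho=\norm{\tilde{\T}}$, the triangle inequality gives
\begin{gather}\label{e:two-views}
\abs{\rho-\tilde\rho}\le\norm{\T-\tilde{\T}}\le\norm{\F_1-\tilde{\F}_1}+\norm{\F_2-\tilde{\F}_2}.
\end{gather}
We can now prove Theorem~1 of \citet{Wang16}, whose hypothesis is \eqref{e:wang} below.\footnote{The original statement also lists $t_j=0$, for which no finite $M_j$ satisfies \eqref{e:wang}.}

\begin{thm}\label{thm:main}
Let $\epsilon>0$ and $\delta,t_1,t_2\in(0,1)$. For $j=1,2$, set $\gamma_j=\epsilon\lambda_j(1-t_j)/2$ and $d_j=\deff(\K_j,\gamma_j)$, and build $\LL_j$ from $M_j$ columns of $\K_j$ sampled according to \eqref{e:sampling} with $\gamma=\gamma_j$. If
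\begin{gather}\label{e:wang}
M_j\ge2\left(\frac{d_j}{\beta t_j^2}+\frac1{3t_j}\right)\log\frac{2N}{\delta},\qquad j=1,2,
\end{gather}
then $\abs{\rho-\tilde\rho}\le\norm{\T-\tilde{\T}}\le\epsilon$ with probability at least $1-\delta$. The same conclusion holds under the weaker condition
\begin{gather}\label{e:weaker}
M_j\ge\frac{2d_j}{\beta}\log\frac{2(2-t_j)\,d_j}{t_j\,\delta},\qquad j=1,2.
\end{gather}
\end{thm}
\begin{proof}
Assume \eqref{e:weaker}. By Lemma~\ref{lem:spectral}, each view satisfies $\norm{\K_j-\LL_j}\le N\gamma_j/(1-t_j)=N\lambda_j\epsilon/2$ except with probability $\delta/2$. By \eqref{e:resolvent} and a union bound, with probability at least $1-\delta$,
\begin{gather}\label{e:event}
\norm{\F_1-\tilde{\F}_1}\le\epsilon/2\qquad\text{and}\qquad\norm{\F_2-\tilde{\F}_2}\le\epsilon/2,
\end{gather}
and then \eqref{e:two-views} gives the conclusion.

It remains to check that \eqref{e:wang} implies \eqref{e:weaker}. Let $\ell=\log(2N/\delta)\ge\log4>1$. Using $d\le N$ and $\log\frac{2-t}{t}\le\frac2t-2\le\frac1{t^2}-1$, we get $\log\frac{2(2-t)d}{t\delta}\le\ell+\frac1{t^2}-1\le\frac{\ell}{t^2}$, as required.
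\end{proof}

\paragraph{Remarks}
1. At $t_j=1/2$, condition \eqref{e:wang} asks for more than $8(d_j/\beta)\log(2N/\delta)$ columns, while \eqref{e:weaker} asks for $2(d_j/\beta)\log(6d_j/\delta)$.

2. The constant $2$ in the exponent of Lemma~\ref{lem:spectral} cannot be replaced by a smaller one valid for all $t$. Take $\K=\frac{N\gamma}{1-t}\I$ and uniform sampling, so that $\beta=1$ and $N=(2-t)d$. The bad event occurs whenever some index is missed, which has probability at least $(1-1/N)^M$. For small $t$ and large $N$, this decays in $M$ at a rate arbitrarily close to $1/(2d)$.

3. Adding columns can only decrease $\K-\LL=\K^{1/2}\PP\K^{1/2}$ in the PSD order. The guarantee therefore holds simultaneously at all later ranks visited by the incremental algorithm of \citet{Wang16}.

\subsection{Stability of the out-of-sample mapping}

Let $(\uu,\vv)$ and $(\tilde{\uu},\tilde{\vv})$ be top pairs of unit left and right singular vectors of $\T$ and $\tilde{\T}$. Such pairs are defined only up to sign, and we choose the sign so that $\uu^\top\tilde{\uu}\ge0$. Up to a common additive constant, the exact and approximate view~1 mappings are $f(\x)=\kk^\top\HH\balpha$ and $\tilde f(\x)=\kk^\top\HH\tilde{\balpha}$, where $\kk=[k_x(\x_1,\x),\dots,k_x(\x_N,\x)]^\top$ and
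\begin{gather*}
\balpha=\sqrt N(\overline{\K}_1+N\lambda_1\I)^{-1}\uu=\frac{(\I-\F_1)\uu}{\sqrt N\lambda_1},\qquad
\tilde{\balpha}=\sqrt N(\overline{\LL}_1+N\lambda_1\I)^{-1}\tilde{\uu}=\frac{(\I-\tilde{\F}_1)\tilde{\uu}}{\sqrt N\lambda_1}.
\end{gather*}
The next result is Theorem~2 of \citet{Wang16}, with $2\sqrt2$ in place of $4\sqrt2$. Its first step is the classical perturbation argument of \citet{Wedin72}.

\begin{thm}\label{thm:stability}
Sample as in Theorem~\ref{thm:main}. Suppose that $k_x(\x,\x')\le c$ for all $\x,\x'$, that $\sigma_1(\T)-\sigma_2(\T)\ge r>0$, and that $\norm{\T-\tilde{\T}}\le r/2$. Then on the event \eqref{e:event}, which has probability at least $1-\delta$,
\begin{gather*}
\lvert f(\x)-\tilde f(\x)\rvert\le\left(\frac12+\frac{2\sqrt2}{r}\right)\frac{c\epsilon}{\lambda_1}\qquad\text{for all }\x.
\end{gather*}
\end{thm}
\begin{proof}
\textbf{Step I.} Let $a=\norm{(\I-\uu\uu^\top)\tilde{\uu}}$ and $b=\norm{(\I-\vv\vv^\top)\tilde{\vv}}$. The matrix $(\I-\uu\uu^\top)\T=\T(\I-\vv\vv^\top)$ has norm $\sigma_2=\sigma_2(\T)$. Applying $\I-\uu\uu^\top$ to $\tilde\rho\tilde{\uu}=\T\tilde{\vv}+(\tilde{\T}-\T)\tilde{\vv}$ thus gives $\tilde\rho a\le\sigma_2b+\epsilon$. By symmetry, $\tilde\rho b\le\sigma_2a+\epsilon$. Since $\tilde\rho-\sigma_2\ge r/2$, we obtain $\max(a,b)\le2\epsilon/r$. With $s=\uu^\top\tilde{\uu}\in[0,1]$, it follows that
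\begin{gather*}
\norm{\uu-\tilde{\uu}}^2=2(1-s)\le2(1-s^2)=2a^2\le8\epsilon^2/r^2.
\end{gather*}

\textbf{Step II.} We have $\sqrt N\lambda_1(\balpha-\tilde{\balpha})=(\I-\F_1)(\uu-\tilde{\uu})+(\tilde{\F}_1-\F_1)\tilde{\uu}$. By Step~I and \eqref{e:event}, this vector has norm at most $2\sqrt2\,\epsilon/r+\epsilon/2$. Also $\abs{k_x(\x_i,\x)}\le\sqrt{k_x(\x_i,\x_i)k_x(\x,\x)}\le c$, so $\norm{\HH\kk}\le c\sqrt N$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{Related work}
\label{s:related}

The description of $\K-\LL$ through a projector is standard \citep{Gittens11}, and the normalization by $\K+N\gamma\I$ in Lemma~\ref{lem:spectral} is that of \citet{AlaouiMahoney15}. To our knowledge, the shortest earlier route to a guarantee like Theorem~\ref{thm:main} is that of \citet[Theorem~3]{MuscoMusco17}, who also apply their bound to KCCA. They include each column independently, obtain a two-sided spectral approximation from matrix Bernstein, and then project away the sampled columns. Their sample size already has $\log\deff$ in place of $\log N$, with a larger constant. The matrix Bernstein inequality itself is usually proved with the matrix Laplace transform and Lieb's concavity theorem \citep{Tropp15}. Lemma~\ref{lem:contract} replaces this machinery.

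Averaging a rank-one projector whose probability cancels its normalization is familiar from the randomized Kaczmarz method \citep{StrohmerVershynin09} and from randomly pivoted Cholesky \citep{Chen25}. The latter algorithm samples adaptively, from the diagonal of the current residual. Spectral norm guarantees for it were obtained by \citet{Epperly26} for matrices and by \citet{Fang26} for integral operators, and these are the works closest to ours in technique. Lemma~3.3 of \citet{Fang26}, the operator form of an inequality from the matrix analysis, says that one pivot lowers $\tr\psi(\C)$ by at least $\tr(\C\psi(\C))/\tr\C$ in expectation. Here $\C$ is the residual covariance operator, and $\psi$ is nonnegative and convex with $\psi(0)=0$. Inequality \eqref{e:step} and its average are the analogue of this statement for $\psi(s)=(2s-1)_+$. Tracking a convex spectral cutoff in this way is thus not our invention.

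Those guarantees concern a different sampling rule. The proof of \citet{Fang26} also has two further stages: a determinantal tail bound for the random denominator $\tr\C$, and a nonlinear recursion for trace moments of logarithmic order. What we add is that the idea applies to a fixed leverage score distribution, where both stages disappear. After normalization the denominator is the constant $\deff/\beta$, and the piecewise linear cutoff contracts geometrically by itself.

\section{Conclusions}
\label{s:conclusion}

We have shown that the approximation and stability guarantees of NKCCA follow from one elementary contraction inequality, with no loss in the constants. Lemma~\ref{lem:spectral} does not involve KCCA, so it can replace matrix concentration in other analyses that need only a bound on $\norm{\K-\LL}$. It does not give a two-sided approximation of $\K$ by a reweighted sample, which some algorithms for estimating the leverage scores require.

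\end{document}
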